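# THE ORDER OF CONVERGENCE OF ANALYTIC METHODS FOR SOLVING EQUATIONS FROM ALMOST EVERY INITIAL POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary methods, with or without memory, whose iteration function is analytic in $d<\infty$ variables and has a nilpotent derivative at the solution. We prove that, from almost every nearby initial point, the R-order of convergence equals the order given by the Taylor expansions of the iterates. No nondegeneracy is assumed. When finite, this order is an algebraic number of degree at most $d$, and for each $d$ only finitely many orders lie below a given bound. For analytic Newton-type and secant-type methods of finite order, the geometric means of the two usual computational orders converge to it almost everywhere. We give a condition under which the computational orders themselves converge almost everywhere, and an example in which they diverge on an open set.

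**Key words:** *computational order of convergence, R-order, derivative-free method, method with memory, valuation*

**2010 Mathematical Subject Classification:** *65H10, 41A25, 32H50, 13A18*

**1. Introduction.** Let $F:\Omega\subset\mathbb R^k\to\mathbb R^k$ be real analytic, and let $x_*$ be a solution of
$$F(x)=0\tag{1}$$
at which $F'(x_*)$ is invertible. G. Argyros, M. Argyros, I. K. Argyros and S. George [1] studied the derivative-free method
$$\begin{aligned}x_{n+1}&=x_n-[w_n,x_n;F]^{-1}F(x_n),\qquad w_n=\tfrac12(x_n+y_n),\\ y_{n+1}&=x_{n+1}-[w_n,x_{n+1};F]^{-1}F(x_{n+1}),\end{aligned}\tag{2}$$
as an alternative to third-order methods. They do not determine its order. In place of Taylor expansions, they recommend the computational orders
$$a_n=\frac{\ln(e_{n+1}/e_n)}{\ln(e_n/e_{n-1})},\qquad b_n=\frac{\ln(\hat e_n/\hat e_{n-1})}{\ln(\hat e_{n-1}/\hat e_{n-2})},\tag{3}$$
where $e_n=\|x_n-x_*\|$ and $\hat e_n=\|x_{n+1}-x_n\|$.

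This practice is common [4], [10], [17]. Its justification needs lower bounds on the errors, whereas convergence theorems supply upper bounds. Lower bounds are known for scalar equations, and when the leading form of the error equation has no nontrivial zero [13], [14]. For systems this form may have zeros, as it does in the example of [1]. The iterates can then approach these zeros repeatedly, and it is not clear that an order exists at all.

We settle the question for analytic methods. Collect the current approximation and all stored points in one vector $z_n\in\mathbb R^d$, and write the method as
$$z_{n+1}=\Phi(z_n).\tag{4}$$
We assume that $\Phi$ is analytic near its fixed point $z_*$ and that $\Phi'(z_*)$ is nilpotent. This covers the methods of Newton, Halley and Chebyshev. With an analytic divided difference, such as the integral or the componentwise one, it also covers Steffensen's method, the secant method and method (2).

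Let $\Phi^n$ be the $n$-th iterate of $\Phi$, and let $m_n$ be the lowest degree in the Taylor expansion of $\Phi^n-z_*$ at $z_*$. Since $m_{n+j}\geqslant m_nm_j$ and $m_d\geqslant2$, the *Taylor order*
$$\rho=\lim_{n\to\infty}m_n^{1/n}=\sup_n m_n^{1/n}\in(1,\infty]\tag{5}$$
exists. Our main result is that
$$\lim_{n\to\infty}\Big(\ln\frac1{\|z_n-z_*\|}\Big)^{1/n}=\rho\quad\text{for almost every }z_0\text{ near }z_*.\tag{6}$$
We also prove that a finite $\rho$ is algebraic of degree at most $d$, with an explicit bound on its height. If $\rho<\infty$ and a consistency condition holds, as it does for all the methods above, the geometric means of (3) tend to $\rho$ almost everywhere.

The difficulty is that the leading Taylor coefficients of $\Phi^n$ might be nonzero but extremely small. This does happen in infinite dimension. On $\ell_2$, the map
$$(\xi_1,\xi_2,\dots)\mapsto(0,\,e^{-3}\xi_1^2,\,e^{-9}\xi_2^2,\,e^{-27}\xi_3^2,\dots)$$
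has $m_n=2^n$, but $\|z_n\|\leqslant e^{-3^n}$ for $n\geqslant1$ whenever $\|z_0\|\leqslant1$.

The closest earlier results come from complex dynamics, where $\rho$ is called the asymptotic attraction rate. Hubbard and Papadopol [11] treated germs with a nondegenerate homogeneous leading part, and Sibony [16] treated homogeneous maps. For $d=2$ and $\det\Phi'\not\equiv0$, Favre and Jonsson [9] proved that $\rho$ is a quadratic integer and that $m_n\asymp\rho^n$. They also constructed an invariant potential, which yields (6) in that case. We know of no earlier proof of (6) for general germs with $d\geqslant3$.

We take from [9] the idea of finding an invariant valuation by a fixed point theorem. Such valuations are used to prove algebraicity in [9] and, for degree growth of certain polynomial maps, by Dang and Favre [6]. Our main step is Lemma 2, which turns an invariant valuation into a lower bound on the actual errors.

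Section 2 contains the results and their proofs, and Section 3 contains two examples.

**2. Order of convergence.** We take $z_*=0$ and extend $\Phi$ holomorphically to a neighbourhood of $0$ in $\mathbb C^d$, with coordinates $\xi_1,\dots,\xi_d$. Since $\Phi'(0)$ is nilpotent, there are a Hermitian norm and $R\leqslant1$ such that $\|\Phi(z)\|\leqslant\|z\|/2$ on the closure of $B=\{\|z\|<R\}$. We may decrease $R$ when needed. Set
$$L_n=-\ln\|z_n\|,\qquad M_n=-\ln\max_{\|z\|\leqslant R/3}\|\Phi^n(z)\|.$$
The Schwarz lemma gives
$$L_n\geqslant M_n\geqslant m_n\qquad(\|z_0\|\leqslant R/3).\tag{7}$$
In particular, (6) holds at all these points if $\rho=\infty$.

Let $\mathcal O$ be the ring of holomorphic germs at $0$, let $\mathfrak m$ be its maximal ideal, and let $\operatorname{ord}g$ be the order of vanishing of $g$ at $0$. Denote by $\mathcal V$ the set of functions $\nu:\mathcal O\to[0,\infty]$ such that $\nu(0)=\infty$, $\nu(1)=0$ and
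$$\nu(gh)=\nu(g)+\nu(h),\quad \nu(g+h)\geqslant\min\{\nu(g),\nu(h)\},\quad \min_i\nu(\xi_i)=1.$$
This set is compact under pointwise convergence. Each $\nu\in\mathcal V$ vanishes on units and satisfies $\nu\geqslant\operatorname{ord}$. For an ideal $\mathfrak a$, the number $\nu(\mathfrak a)=\min_{g\in\mathfrak a}\nu(g)$ depends continuously on $\nu$.

We use the following consequence of resolution of singularities [3, Section 1].

**(R)** *Given finitely many $\mathfrak m$-primary ideals, there are a subset $\Delta\subset\mathcal V$ homeomorphic to a finite simplicial complex and a continuous retraction $r:\mathcal V\to\Delta$ such that $r(\nu)(\mathfrak a)=\nu(\mathfrak a)$ for all $\nu$ and each given ideal $\mathfrak a$.*

Here $\Delta$ is the dual complex of a common log resolution. Formal and convergent series give the same space $\mathcal V$, because $\min\{\nu(g),j\}$ depends only on $g$ modulo $\mathfrak m^j$.

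We begin with the Taylor order.

**Lemma 1.** *Suppose that $\rho<\infty$. Then $\rho$ is a root of a nonzero polynomial of degree at most $d$ with integer coefficients of modulus at most $(d+1)^d\rho^{d^2}$, and $\gamma\rho^n\leqslant m_n\leqslant\rho^n$ for some $\gamma>0$. Moreover, there is $\nu\in\mathcal V$ such that*
$$\nu(g\circ\Phi)=\rho\,\nu(g)\qquad\text{for all }g\in\mathcal O.\tag{8}$$

**Proof.** For $\nu\in\mathcal V$ and $1\leqslant t<\infty$, define
$$\nu_t(g)=\min_{\alpha\in\mathbb N_0^d}\big(\nu(\partial^\alpha g)+t|\alpha|\big),$$
and put $\nu_\infty=\nu$. Deformations of this kind go back to Berkovich [2]. The function $\nu_t$ is the composition of the Taylor homomorphism $g\mapsto\sum_\alpha(\partial^\alpha g/\alpha!)h^\alpha$ with the Gauss extension of $\nu$ that gives each $h_i$ the value $t$. Also, $\nu_t(\xi_i)=\min\{\nu(\xi_i),t\}$. Hence $\nu_t\in\mathcal V$.

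If $g\neq0$, some derivative of $g$ of order $\operatorname{ord}g$ is a unit. Therefore, for finite $t$,
$$\operatorname{ord}\leqslant\nu_t\leqslant t\operatorname{ord},\qquad \nu_t\leqslant\nu,\qquad \nu_t(g)=\nu(g)\ \text{ if }\ \nu_t(g)<t.\tag{9}$$
The minimum may be restricted to $|\alpha|\leqslant\operatorname{ord}g$, so $(\nu,t)\mapsto\nu_t$ is continuous on $\mathcal V\times[1,\infty]$. Since $\nu_1=\operatorname{ord}$, the space $\mathcal V$ is contractible.

We claim that every continuous $f:\mathcal V\to\mathcal V$ has a fixed point. Each $\Delta$ in (R) is contractible, being a retract of $\mathcal V$. By the Lefschetz theorem, $r\circ f$ fixes some $\nu\in\Delta$, and then $f(\nu)(\mathfrak a)=\nu(\mathfrak a)$ for the given ideals. By compactness, one $\nu\in\mathcal V$ satisfies this for all $\mathfrak m$-primary ideals. Taking $\mathfrak a=(g)+\mathfrak m^j$ with $g\in\mathfrak m$ and $j\to\infty$, we get $f(\nu)=\nu$.

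Fix $N\geqslant d$ and a finite $t>\rho^N$. Apply the claim to
$$f(\nu)(g)=\frac{\nu_t(g\circ\Phi)}{\min_i\nu_t(\Phi_i)}.$$
This map is continuous, because the denominator lies in $[1,tm_1]$. Let $\omega$ be a fixed point, let $c$ be the denominator at $\omega$, and put $\mu=\omega_t$. Then $\mu(g\circ\Phi)=c\,\omega(g)$. By (9),
$$\mu(g\circ\Phi)\geqslant c\,\mu(g),\quad\text{with equality if }\mu(g)<t.\tag{10}$$
Consequently,
$$tm_n\geqslant\min_i\mu(\xi_i\circ\Phi^n)\geqslant c^n\quad\text{for all }n,\tag{11}$$
so $c\leqslant\rho$. Choose $i$ with $\mu(\xi_i)=1$, and put $g_j=\xi_i\circ\Phi^j$. Since $t>c^N$, induction in (10) gives $\mu(g_j)=c^j$ for $j\leqslant N$. Thus $m_N\leqslant\operatorname{ord}g_N\leqslant c^N$, and
$$m_N^{1/N}\leqslant c\leqslant\rho.\tag{12}$$

Next, put $A=(d+1)\rho^d$ and $K=\lfloor A^d\rfloor$. Consider the $(K+1)^{d+1}$ products $g_0^{\alpha_0}\cdots g_d^{\alpha_d}$ with $0\leqslant\alpha_j\leqslant K$. Their $\mu$-values are $\sum_j\alpha_jc^j\leqslant KA$. We have
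$$\dim\mathcal O/\mathfrak m^{\lfloor KA\rfloor+1}\leqslant(KA+1)^d<(K+1)^{d+1}.$$
Hence a nontrivial linear combination of the products has order, and therefore $\mu$-value, greater than $KA$. This is impossible if their $\mu$-values are all distinct. So $c$ is a root of a nonzero polynomial of degree at most $d$ with integer coefficients of modulus at most $K$.

These roots form a finite set, independent of $N$ and $t$. By (5) and (12), $c=\rho$ once $N$ is large. This proves the first assertion, and (11) and (5) give the bounds on $m_n$.

Finally, for large $t$ and every $T\leqslant t$, (10) gives
$$\min\{\mu(g\circ\Phi),\rho T\}=\rho\min\{\mu(g),T\}.$$
This is a closed condition on $\mu$. Any cluster point $\nu$ of these $\mu$ as $t\to\infty$ satisfies it for all $T$, which is (8). □

We now pass from orders of vanishing to the size of the iterates.

**Lemma 2.** *Suppose that $\rho<\infty$ and that $R$ is sufficiently small. Then $M_n^{1/n}\to\rho$.*

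**Proof.** By (7), it suffices to show that $\limsup M_n^{1/n}\leqslant\rho$.

*Step 1: an invariant variety.* Take $\nu$ as in (8), and let $\mathfrak p=\{g:\nu(g)=\infty\}$. This is a prime ideal, and
$$g\circ\Phi\in\mathfrak p\iff g\in\mathfrak p.\tag{13}$$
Some coordinate, say $\xi_1$, is not in $\mathfrak p$. So $\mathfrak p$ defines an irreducible analytic germ $V$ of dimension $l\geqslant1$, with $\Phi(V)\subset V$. Put $g_n=\xi_1\circ\Phi^n$. Then $g_n\notin\mathfrak p$, and we may assume that $|g_n|\leqslant1$ on $B$ for all $n$.

By the local parametrization theorem [7, Chapter II, §4], there is a linear map $\pi:\mathbb C^d\to\mathbb C^l$, with $\|\pi\|\leqslant1$, which makes a representative of $V$ a finite branched covering of a neighbourhood of $0$. Moreover, $\|z\|\leqslant C\|\pi z\|$ on $V$. Let $J$ be the number of sheets. We write $W(w,\delta)$ for an open ball in $\mathbb C^l$, and $V(z,\delta)$ for the intersection of $V$ with an open ball in $\mathbb C^d$.

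Let $\mathcal Ng(w)$ be the product of the values of $g$ on the fibre over $w$, with multiplicities. Fix $r_0<1$ so that the part of $V$ over $W(0,2r_0)$ lies in $\{\|z\|<R/3\}$. If $g$ is holomorphic and $|g|\leqslant1$ on $B$, then $\mathcal Ng$ is holomorphic on $W(0,2r_0)$, and on that part of $V$
$$|\mathcal Ng(\pi z)|\leqslant|g(z)|\leqslant1.\tag{14}$$

Algebraically, $\mathcal N$ is the norm from the fraction field of $\mathcal O/\mathfrak p$ to that of $\mathbb C\{w\}$. Hence $\operatorname{ord}\mathcal Ng$ is a fixed positive combination of the numbers $v(g)$, where $v$ runs over the finitely many extensions of the order valuation of $\mathbb C\{w\}$. These are divisorial valuations centred at the maximal ideal of the analytic local domain $\mathcal O/\mathfrak p$. The theorem of Izumi and Rees [12], [15] states that every such valuation satisfies
$$v(g)\leqslant C\max\{j:g\in\mathfrak m^j+\mathfrak p\}\qquad(g\notin\mathfrak p).$$
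This maximum is at most $\nu(g)$. By (8), we obtain
$$\operatorname{ord}\mathcal N(g\circ\Phi^j)\leqslant C'\rho^j\nu(g)\qquad(g\notin\mathfrak p,\ j\geqslant0).\tag{15}$$

*Step 2: images of small balls.* The generic rank of $\Phi^n|_V$ does not increase with $n$. Choose $n_0$ such that it is the same for $n_0$ and $n_0+1$, and put $\Theta=\Phi^{n_0}$. For $0<\tau\leqslant R/2$, call a point $z\in V$ with $\|z\|\leqslant R/2$ *$\tau$-regular* if $\pi$ is injective on $V(z,\tau)$ and, for all $0<\delta\leqslant\tau$,
$$W(\pi z,\tau\delta)\subset\pi\big(V(z,\delta)\big),\qquad \Theta\big(V(\Phi(z),\tau\delta)\big)\subset\Theta\Phi\big(V(z,\delta)\big).\tag{16}$$
This property is preserved when $\tau$ decreases.

There is $D\notin\mathfrak p$ such that, wherever $D(z)\neq0$:

- $V$ is smooth at $z$ and at $\Phi(z)$;
- $\pi|_V$ is locally biholomorphic at $z$;
- $\Theta\Phi|_V$ has its generic rank at $z$.

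Indeed, each condition fails only inside a proper analytic subgerm of $V$. For smoothness at $\Phi(z)$ this follows from (13). Decreasing $R$ and $r_0$, we may assume that all this holds on $B$ and that $|D|\leqslant1$ there.

Suppose that $D(z)\neq0$. Then $\Theta|_V$ has its maximal rank at $\Phi(z)$. By the constant rank theorem, it maps a neighbourhood of $\Phi(z)$ onto a submanifold, and $\Theta\Phi|_V$ is a submersion into that submanifold near $z$. A submersion maps balls onto sets containing relative balls of proportional radius, locally uniformly, and $\Theta$ is Lipschitz. Hence all points near $z$ are $\tau$-regular for a common $\tau>0$.

For $\sigma>0$, let $\tau(\sigma)$ be the supremum of those $\tau$ for which every $z\in V$ with $\|z\|\leqslant R/2$ and $|D(z)|\geqslant\sigma$ is $\tau$-regular. By compactness, $\tau(\sigma)>0$. This function is defined by a first-order formula in restricted analytic functions. Every positive function so definable is bounded below by a power of $\sigma$ near $0$ (the Łojasiewicz inequality, see [8]). Thus there is $\kappa>0$ such that, for all small $\sigma$ and all $z\in V$ with $\|z\|\leqslant R/2$,
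$$|D(z)|\geqslant\sigma\quad\Longrightarrow\quad z\text{ is }\sigma^\kappa\text{-regular}.\tag{17}$$

*Step 3: a recurrent inequality.* Fix $N\geqslant d$. Below, $\varepsilon>0$ is sufficiently small depending on $N$, but not on $n$. The constants $c_1,c_2,c_3$ are independent of $N$, $n$ and $\varepsilon$. Define
$$\psi_n=-\ln\sup_{W(0,\varepsilon)}|\mathcal Ng_n|,$$
which is finite because $g_n\notin\mathfrak p$. We shall prove that
$$\psi_{n+N}\leqslant c_3\rho^N\psi_n\qquad(n\geqslant n_0).\tag{18}$$

Choose a unit vector in $\mathbb C^l$ at which the lowest homogeneous parts of $\mathcal N(D\circ\Phi^j)$, $0\leqslant j\leqslant N$, are all nonzero. Let $w$ be this vector multiplied by $\varepsilon/2$. By (15), with $c_1=C'\nu(D)+1$,
$$|\mathcal N(D\circ\Phi^j)(w)|\geqslant\varepsilon^{c_1\rho^j}\qquad(0\leqslant j\leqslant N).\tag{19}$$
Put $\eta=\varepsilon^{c_1+1}$. Since $\mathcal ND$ is Lipschitz near $0$, it has no zero in $W(w,3\eta)$. So the part of $V$ over this ball consists of $J$ holomorphic sections $s_1,\dots,s_J$ of $\pi$.

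Fix $i$, and put $\zeta_j=\Phi^j(s_i(w))$. By (14), (17) and (19), the point $\zeta_j$ is $\tau_j$-regular for $j\leqslant N$, where $\tau_j=\varepsilon^{\kappa c_1\rho^j}$. Define
$$\delta_0=\eta\tau_N,\qquad\delta_{j+1}=\tau_j\delta_j\quad(0\leqslant j\leqslant N).$$
Then $\delta_j\leqslant\tau_j$ for $j\leqslant N$. Summing a geometric series gives $\delta_{N+1}\geqslant\varepsilon^{c_2\rho^N}$.

The Schwarz lemma gives $\|s_i(w')-\zeta_0\|\leqslant\|w'-w\|/\eta$. Thus, for $z\in V(\zeta_0,\delta_0)$, both $z$ and $s_i(\pi z)$ lie in $V(\zeta_0,\tau_0)$, where $\pi$ is injective. Hence
$$V(\zeta_0,\delta_0)\subset s_i\big(W(w,\eta)\big).$$
Since $\Theta$ commutes with $\Phi$, repeated use of (16) gives
$$\Theta\big(V(\zeta_N,\delta_N)\big)\subset\Phi^N\Theta\big(V(\zeta_0,\delta_0)\big).$$
For $n\geqslant n_0$ we have $g_n=g_{n-n_0}\circ\Theta$. The last two inclusions, together with (14) and (16), yield
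$$\sup_{W(w,\eta)}|g_{n+N}\circ s_i|\geqslant\sup_{V(\zeta_N,\delta_N)}|g_n|\geqslant\sup_{W(\pi\zeta_N,\delta_{N+1})}|\mathcal Ng_n|.\tag{20}$$

As $m_N\geqslant2$, we have $\|\zeta_N\|=O(\varepsilon^2)$, so $W(\pi\zeta_N,2\varepsilon)\supset W(0,\varepsilon)$. The supremum of $\ln|\mathcal Ng_n|$ over $W(\pi\zeta_N,\delta)$ is a convex function of $\ln\delta$. It is at most $0$ at $\delta=r_0$ and at least $-\psi_n$ at $\delta=2\varepsilon$. Therefore, the logarithm of the right-hand side of (20) is at least
$$-\frac{\ln(r_0/\delta_{N+1})}{\ln(r_0/(2\varepsilon))}\,\psi_n\geqslant-2c_2\rho^N\psi_n.$$

The function $\ln|g_{n+N}\circ s_i|$ is plurisubharmonic and nonpositive on $W(w,3\eta)$. Apply the sub-mean inequality on balls of radius $2\eta$ centred in $W(w,\eta)$. It shows that the mean of this function over $W(w,\eta)$ is at least $-4^l\cdot2c_2\rho^N\psi_n$. Summing over $i$ bounds the mean of $\ln|\mathcal Ng_{n+N}|$ over $W(w,\eta)\subset W(0,\varepsilon)$. This proves (18) with $c_3=2\cdot4^lJc_2$.

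By (14), $M_n\leqslant\psi_n+O(1)$. Hence (18) gives $\limsup M_n^{1/n}\leqslant c_3^{1/N}\rho$. The left-hand side does not depend on $N$ or $\varepsilon$, so we may let $N\to\infty$. □

The next lemma compares a typical initial point with the slowest one.

**Lemma 3.** *Suppose that $\rho<\infty$. For almost every $z_0\in B\cap\mathbb R^d$, we have $L_n\leqslant n^2M_n$ for all large $n$, and $\liminf L_n/M_n<\infty$.*

**Proof.** The function $u_n=M_n^{-1}\ln\|\Phi^n\|$ is plurisubharmonic and negative on $B$. It equals $-1$ at some point of norm at most $R/3$. The sub-mean inequality on the ball of radius $2R/3$ about that point bounds the integral of $|u_n|$ over $\{\|z\|<R/3\}$, uniformly in $n$.

So, for any summable $\gamma_n\geqslant0$, the function $\sum\gamma_nu_n$ is plurisubharmonic and not identically $-\infty$. Such a function is finite almost everywhere on $B\cap\mathbb R^d$. This standard fact follows from Fubini's theorem by induction on $d$, because polar subsets of $\mathbb C$ meet $\mathbb R$ in null sets.

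The choice $\gamma_n=n^{-2}$ proves the first assertion. Suppose that $|u_n|\to\infty$ on a real set of positive measure. By Egorov's theorem, there are $n_1<n_2<\dots$ with $|u_{n_j}|\geqslant2^j$ on a fixed subset of positive measure. There $\sum2^{-j}u_{n_j}=-\infty$, a contradiction. □

We can now state the main result.

**Theorem 1.** *Assume that:*

(i) *$\Phi$ is real analytic near $z_*\in\mathbb R^d$, $\Phi(z_*)=z_*$, and $\Phi'(z_*)$ is nilpotent;*

(ii) *the Taylor order $\rho$ is finite.*

*Then (6) holds. The number $\rho$ is a root of a nonzero integer polynomial of degree at most $d$ whose coefficients have modulus at most $(d+1)^d\rho^{d^2}$. In particular, for each $d$, every bounded interval contains only finitely many possible orders.*

*Write $z=(x,y)$ and $\Phi=(X,Y)$, where the stored part $y$ may be absent. Assume in addition that:*

(iii) *$X'(z_*)=0$, and there is $s\geqslant1$ such that $X(x_*,y)=x_*$ and $\Phi^s(x_*,y)=z_*$ for all $y$ near $y_*$.*

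*Then, for almost every $z_0$ near $z_*$, the numbers (3) are defined and positive, and*
$$\lim_{n\to\infty}(a_1a_2\cdots a_n)^{1/n}=\lim_{n\to\infty}(b_2b_3\cdots b_n)^{1/n}=\rho.\tag{21}$$
*For such $z_0$, if $a_n$ or $b_n$ converges, its limit is $\rho$.*

**Proof.** By (7) and Lemma 3, $M_n\leqslant L_n\leqslant n^2M_n$ for almost every small $z_0$ and all large $n$. Lemma 2 gives (6). A change of norm alters $L_n$ only by $O(1)$. The assertions on $\rho$ follow from Lemma 1.

Condition (iii) gives
$$e_{n+1}\leqslant Ce_n\|z_n\|,\qquad\|z_{n+s}\|\leqslant Ce_n.$$
Thus $0<e_{n+1}\leqslant e_n/4$ for all $n$, provided that $z_0$ is small and satisfies (6). Hence $\frac34e_n\leqslant\hat e_n\leqslant\frac54e_n$. The numbers $E_n=\ln(e_n/e_{n+1})$ and $\hat E_n=\ln(\hat e_n/\hat e_{n+1})$ are therefore positive, and
$$L_n-O(1)\leqslant E_n\leqslant L_{n+s+1}+O(1),\qquad\hat E_n=E_n+O(1).\tag{22}$$
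So $E_n^{1/n}\to\rho$ and $\hat E_n^{1/n}\to\rho$. The products in (21) equal $E_n/E_0$ and $\hat E_{n-1}/\hat E_0$, which proves (21). □

Example 2 shows that the means in (21) cannot be dropped. They can be dropped when the usual error equation gives the right order, and a finite test decides when it does.

**Theorem 2.** *Consider a method $v_{n+1}=\varphi(v_n,\dots,v_{n-s})$ with $s\geqslant0$, where $\varphi$ is real analytic near $0$ and has $d$ scalar arguments in all. Assume that:*

(i) *every monomial of $\varphi$ has degree at least $p_j$ in the argument $v_{n-j}$, where the $p_j$ are nonnegative integers;*

(ii) *$p_0\geqslant1$ and $\sum_jp_j\geqslant2$.*

*Let $q>1$ solve $\sum_jp_jq^{-j-1}=1$. Let $P$ be the part of $\varphi$ of multidegree $(p_0,\dots,p_s)$, and put*
$$Q(v^0,\dots,v^s)=\big(P(v^0,\dots,v^s),v^0,\dots,v^{s-1}\big).$$
*If the iterate $Q^d$ vanishes identically, then $\rho>q$. Otherwise $\rho=q$, and for almost all initial data near $0$ the sequence $q^{-n}\ln(1/\|v_n\|)$ has a finite positive limit. For these data, the computational orders (3) of $\{v_n\}$ both converge to $q$.*

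**Proof.** The map $\Phi=(\varphi,v^0,\dots,v^{s-1})$ satisfies conditions (i) and (iii) of Theorem 1. Give the coordinates of $v^j$ the weight $q^{-j}$. Every monomial in the block of $\Phi^n$ with index $j$ has weight at least $q^{n-j}$. Those of exactly this weight form $Q^n$. In particular, $m_n\geqslant q^{n-s}$ and $\deg Q^n\leqslant q^{n+s}$.

Only finitely many monomials have weight below a given bound. So, if $Q^d\equiv0$, composition with $\Phi^d$ multiplies weights by at least $q_1^d$ for some $q_1>q$. Then $\rho\geqslant q_1$.

Suppose that $Q^d\not\equiv0$. The Zariski closures of the sets $Q^n(\mathbb C^d)$ are irreducible and decreasing, and they remain constant once two consecutive ones agree. Hence they equal one variety $Z\neq\{0\}$ for $n\geqslant d$. Thus $Q^n\not\equiv0$, $m_n\leqslant q^{n+s}$ and $\rho=q$.

Let $S_n$ be the supremum of $\|Q^n\|$ on the unit ball. We bound it from below; compare [16] for homogeneous maps. The image of the unit ball under $Q^{d+1}$ contains a nonempty relatively open subset of $Z$. The preimage of this subset under $Q^d$ is open and nonempty, so it contains a ball. On that ball, $\|Q^n\|\leqslant S_{n+1}$ for all $n\geqslant d$. Bernstein's inequality for the growth of polynomials gives
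$$S_n\leqslant e^{Cq^n}S_{n+1},\qquad\text{and hence}\qquad S_n\geqslant e^{-C'q^n}.$$
So some coefficient of $Q^n$ has modulus at least $e^{-C''q^n}$. It is a Taylor coefficient of $\Phi^n$ of degree at most $q^{n+s}$, and Cauchy's estimate gives $M_n=O(q^n)$. By Lemma 3,
$$\liminf q^{-n}L_n<\infty\quad\text{almost everywhere}.\tag{23}$$

We finish with an argument of the type used by Copson [5]. By (i), $\|v_{n+1}\|\leqslant C\prod_j\|v_{n-j}\|^{p_j}$. By (ii), we can rescale the norm so that $C=1$. Put $\lambda_n=q^{-n}\ln(1/\|v_n\|)$ and $\theta_j=p_jq^{-j-1}$. For almost all small initial data the $\lambda_n$ are finite and positive, and
$$\lambda_{n+1}\geqslant\sum_j\theta_j\lambda_{n-j},\qquad\sum_j\theta_j=1.$$
So $\Lambda_n=\min\{\lambda_n,\dots,\lambda_{n-s}\}$ is nondecreasing, and its limit is finite by (23). For $i\geqslant n$ we have $\lambda_{i+1}-\Lambda_n\geqslant\theta_0(\lambda_i-\Lambda_n)$. Consequently,
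$$0\leqslant\theta_0^s(\lambda_n-\Lambda_n)\leqslant\Lambda_{n+s}-\Lambda_n\to0.$$
Thus $\lambda_n$ has a finite positive limit $\lambda$. Then $E_n$ and $\hat E_n$ in (22) are both asymptotic to $\lambda(q-1)q^n$, and $a_n,b_n\to q$. □

For method (2), the test involves only the quadratic map
$$H(u)=\tfrac12F'(x_*)^{-1}F''(x_*)(u,u),\qquad u\in\mathbb R^k.$$

**Proposition 1.** *Let $F'(x_*)$ be invertible. Let $[x,y;F]$ be analytic near $(x_*,x_*)$ and satisfy $[x,y;F](x-y)=F(x)-F(y)$. Then method (2) satisfies conditions (i) and (iii) of Theorem 1 with $d=2k$. If the iterate $H^k$ is not identically zero, then $\rho=2$, and $a_n,b_n\to2$ for almost every $(x_0,y_0)$ near $(x_*,x_*)$. If $H^k\equiv0$, then $\rho>2$.*

**Proof.** Take $x_*=0$, and put $S(x,w)=x-[w,x;F]^{-1}F(x)$. This map is analytic, because $[x,x;F]=F'(x)$. We have $S(0,w)=S(x,0)=0$, so its expansion starts with a bilinear map $\beta(x,w)$, possibly zero. Since $S(x,x)$ is Newton's iteration function, $\beta(u,u)=H(u)$.

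Method (2) has the form (4) with
$$X=S(x,w),\qquad Y=S(X,w),\qquad w=\tfrac12(x+y).$$
So (i) and (iii) of Theorem 1 hold with $s=1$. Now apply Theorem 2 to $v=(x,y)$, with no memory and $p_0=2$. Here
$$Q(x,y)=(\beta(x,w),0),\qquad Q(x,0)=\big(\tfrac12H(x),0\big).$$
Thus some iterate of $Q$ vanishes exactly when some iterate of $H$ does. By the argument with Zariski closures above, this is equivalent both to $Q^{2k}\equiv0$ and to $H^k\equiv0$. Finally, $\|y_n\|=o(\|x_n\|)$, so $\ln\|v_n\|=\ln e_n+O(1)$, and the conclusions transfer to $\{x_n\}$. □

**Remark.** *The degree bound in Theorem 1 is attained: the map $(\xi_2,\dots,\xi_d,\xi_1^2)$ has $\rho=2^{1/d}$.*

*For the secant method, Theorem 2 applies with $p_0=p_1=1$ and $Q(u,v)=(\beta(u,v),u)$. In every dimension $k$, its computational orders converge to $(1+\sqrt5)/2$ almost everywhere near the solution, provided that $Q^{2k}\not\equiv0$.*

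*Theorem 1 gives $L_n=\rho^{\,n+o(n)}$. We have proved the sharper estimate $L_n\asymp\rho^n$ only in the nondegenerate case of Theorem 2.*

**3. Numerical examples.** In both examples the integral and componentwise divided differences coincide.

**Example 1.** The test problem of [1] is
$$F(u)=\Big(e^{u_1}-1,\ \frac{e-1}2u_2^2+u_2,\ u_3\Big)^T,\qquad x_*=0.$$
Here $H(u)=\frac12(u_1^2,(e-1)u_2^2,0)^T$. This map has nontrivial zeros, but $H^3\not\equiv0$. By Proposition 1, method (2) has order exactly two, and $a_n,b_n\to2$, from almost every pair of nearby initial points.

**Example 2.** Let $F(u,v)=(u-v^2,\ v-u^3)^T$ and $x_*=0$. Now $H(u,v)=(-v^2,0)^T$, so $H^2\equiv0$. For $x=(u,v)$ and $w=(u',v')$, put $A=v+v'$ and $G=u^2+uu'+u'^2$. Then
$$S(x,w)=-\frac1{1-AG}\begin{pmatrix}vv'+Auu'(u+u')\\ uu'(u+u')+Gvv'\end{pmatrix}.\tag{24}$$
Write $x_n=(u_n,v_n)$, $f_n=\ln(1/|u_n|)$ and $h_n=\ln(1/|v_n|)$. Suppose that $f_n$ is large and $1\leqslant h_n/f_n\leqslant3/2$. Suppose also that each component of $y_n$ is at most half the corresponding component of $x_n$ in modulus.

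Then the components of $w_n$ are between $1/4$ and $3/4$ times those of $x_n$. Also, $|u_n|^3=o(|v_n|)$ and $v_n^2=o(|u_n|)$. Formula (24) gives, with absolute constants,
$$f_{n+1}=2h_n+O(1),\qquad h_{n+1}=3f_n+O(1).\tag{25}$$
Applied to $y_{n+1}=S(x_{n+1},w_n)$, it shows that the components of $y_{n+1}$ are $o(v_n^2)$ and $o(|u_n|^3)$. So the condition on $y_n$ is reproduced.

Start with $f_0$ large, $1.05<h_0/f_0<1.15$, and $y_0$ satisfying its condition strictly. These data form an open set that meets every neighbourhood of the solution. By induction, (25) gives
$$6^{-j}(f_{2j},h_{2j})=(f_0,h_0)+O(1),\qquad6^{-j}(f_{2j+1},h_{2j+1})=(2h_0,3f_0)+O(1),$$
so all the conditions persist. Moreover, $6^{-j}f_{2j}\to\lambda$ and $6^{-j}f_{2j+1}\to2\tau\lambda$, where $\lambda>0$ and $\tau=h_0/f_0+O(1/f_0)\in(1,1.2)$.

Both $L_n$ and $\ln(1/e_n)$ equal $f_n+O(1)$. Hence (7) and Theorem 1 give $\rho=\sqrt6$, while
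$$a_{2j+1}\to\frac{6-2\tau}{2\tau-1}>\sqrt6,\qquad a_{2j}\to\frac{6(2\tau-1)}{6-2\tau}<\sqrt6.$$
By (22), $b_n-a_{n-1}\to0$. So both computational orders diverge on this open set. For $\tau=1.1$ they alternate in the limit between $19/6\approx3.17$ and $36/19\approx1.89$. Their geometric means converge to the true order $\sqrt6\approx2.45$.

**References**

[1] Argyros G., Argyros M., Argyros I. K., George S. *Semi-local convergence of a derivative-free method for solving equations.* Probl. Anal. Issues Anal., 2021. DOI: 10.15393/j3.art.2021.9230

[2] Berkovich V. G. *Spectral Theory and Analytic Geometry over Non-Archimedean Fields.* Amer. Math. Soc., Providence, 1990.

[3] Boucksom S., Favre C., Jonsson M. *Valuations and plurisubharmonic singularities.* Publ. Res. Inst. Math. Sci., 2008, vol. 44, pp. 449–494.

[4] Cătinaş E. *A survey on the high convergence orders and computational convergence orders of sequences.* Appl. Math. Comput., 2019, vol. 343, pp. 1–20.

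[5] Copson E. T. *On a generalisation of monotonic sequences.* Proc. Edinburgh Math. Soc., 1970, vol. 17, pp. 159–164.

[6] Dang N.-B., Favre C. *Spectral interpretations of dynamical degrees and applications.* Ann. of Math., 2021, vol. 194, pp. 299–359.

[7] Demailly J.-P. *Complex Analytic and Differential Geometry.* Institut Fourier, Grenoble, 2012.

[8] van den Dries L. *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results.* Bull. Amer. Math. Soc., 1986, vol. 15, pp. 189–193.

[9] Favre C., Jonsson M. *Eigenvaluations.* Ann. Sci. École Norm. Sup., 2007, vol. 40, pp. 309–349.

[10] Grau-Sánchez M., Noguera M., Gutiérrez J. M. *On some computational orders of convergence.* Appl. Math. Lett., 2010, vol. 23, pp. 472–478.

[11] Hubbard J. H., Papadopol P. *Superattractive fixed points in $\mathbb C^n$.* Indiana Univ. Math. J., 1994, vol. 43, pp. 321–365.

[12] Izumi S. *A measure of integrity for local analytic algebras.* Publ. Res. Inst. Math. Sci., 1985, vol. 21, pp. 719–735.

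[13] Ortega J. M., Rheinboldt W. C. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[14] Raydan M. *Exact order of convergence of the secant method.* J. Optim. Theory Appl., 1993, vol. 78, pp. 541–551.

[15] Rees D. *Izumi's theorem.* In: Commutative Algebra (Berkeley, 1987), Springer, New York, 1989, pp. 407–416.

[16] Sibony N. *Dynamique des applications rationnelles de $\mathbb P^k$.* Panor. Synthèses, 1999, vol. 8, pp. 97–185.

[17] Weerakoon S., Fernando T. G. I. *A variant of Newton's method with accelerated third-order convergence.* Appl. Math. Lett., 2000, vol. 13, pp. 87–93.
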